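\documentclass[a4paper,preprint]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}
\title{State Concentration and the Exact Transient Law in Wide Layered Majority Vote Networks of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study recurrent networks in which $n$ majority vote units with independent Gaussian weights read their previous state through a fixed hidden part. We assume that any two states produce equal or nearly orthogonal hidden patterns, and that no single pattern dominates the state concentration. The first condition is met by $O(\log n)$ random majority vote layers of sufficiently large polynomial width. Under these assumptions we prove that the transient length and the period, divided by $\sqrt{2^n/(\overline{S}_1-1)}$, converge jointly in distribution to the law known for random mappings. Here $\overline{S}_1$ is the mean number of states that share their successor with a random state. The moments of the basin weights also converge to their random mapping values. Thus a state concentration exponent $c_1$ gives transients of length $\exp[n(\ln 2-c_1)/2+o(n)]$, although the same polynomially many weights act at every step. The network without a hidden part is not covered.
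\end{abstract}
\maketitle

\section{Introduction}

Randomly wired binary units are a standard model of gene regulation and of neural circuits \cite{Kauffman,Amari74}. Under deterministic parallel update, each orbit runs through a transient and then repeats a cycle. The lengths of the two parts and the weights of the basins are known for densely connected Boolean networks, whose state transition is a uniformly random mapping \cite{Harris,DF}. Such a network contains $n2^n$ random bits, and every new state meets fresh randomness. A majority vote network has only polynomially many weights and must reuse them.

Amari, Ando, Toyoizumi, and Masuda \cite{AATM} regarded the transient length as intractable. They proposed to measure quickness by state concentration, that is, by the number of orbits that have merged with a given one. The link between the two quantities has remained heuristic. A Markov approximation predicts that majority vote networks behave as random mappings, up to reversal symmetry, on a time scale set by the merging probability \cite{BP,TH}. Brent and Pollard \cite{BrP} made a similar prediction, in terms of the in-degree variance, for iterations used in factoring. Proofs exist when the transitions from different states are independent \cite{CP}, and long orbits can be built with designed weights \cite{MGB,KKMN}. Gaussian conditioning \cite{BM} follows a random network for at most as many steps as a unit has weights. We know of no published proof of the random mapping law for a random threshold network of polynomial size.

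In this paper we prove that law for networks with a hidden part that makes distinct patterns nearly orthogonal, provided that no single pattern dominates the state concentration. The class contains layered networks of polynomial size made entirely of random majority vote units. It also allows an arbitrary network, for example any of those in Ref.~\cite{AATM}, to be inserted in the loop on all but a small fixed fraction of the units. The inserted network affects the limit only through its state concentration.

The proof reveals the weights one digit at a time and treats the remaining digits as noise. Each digit matters at a single time scale, and on that scale it is consulted only polynomially often. The idea of spending a small amount of randomness on each time scale comes from Nisan's pseudorandom generator \cite{Nisan}. Hash functions with a designed multilevel structure have been used in a related way to find collisions \cite{CJWW,LZ}. In our setting a digit does not resample the state; it only settles rare close votes. The main task is to show that the network still loses its memory at every scale, and that the merging rate passes unchanged from one scale to the next.

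\section{Model}

Let $X=\{1,-1\}^n$ and $N=2^n$. The dynamics is $\bm x(t+1)=f\bm x(t)$, where
\begin{equation}
f\bm x=\sgn\bigl[W\phi(g(\bm x))\bigr].
\end{equation}
The map $g$ sends $X$ onto a finite set $Z$, and each hidden pattern $\phi(z)$, $z\in Z$, is a unit vector in $\mathbb R^D$. The maps $g$ and $\phi$ form the hidden part, which we regard as fixed. The $n\times D$ matrix $W$ has independent standard Gaussian entries. We put
\begin{equation}
p(z)=\frac{|g^{-1}(z)|}{N},\qquad \rho=\sum_{z}p(z)^2 .
\end{equation}
We make two assumptions, with constants $K$ and $0<\varepsilon\le 1/2$:
\begin{enumerate}
\item[(A)] $|\phi(z)\cdot\phi(z')|\le\theta\equiv n^{-K}$ whenever $z\ne z'$.
\item[(B)] $\max_z p(z)\le 2^{-\varepsilon n}\sqrt\rho$.
\end{enumerate}

Assumption (B) holds with $\varepsilon=1/2$ if $g$ is the identity. It also holds if $g$ copies at least $2\varepsilon n$ units and applies an arbitrary map to the others. Indeed, $\max p\le\sqrt\rho$ is always true, and each copied unit halves both $\max p$ and $\rho$. The arbitrary map may be any number of steps of a dense or sparse, Boolean or majority vote network.

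\section{Distance law in the hidden layers}

Assumption (A) can be met with polynomially many majority vote units. Let $Z\subset X$. Append a constant unit to $z$, and pass the result through layers of $D=n^{2K+2}$ majority vote units with independent Gaussian weights. Let $\phi(z)$ be the last pattern divided by $\sqrt D$.

Distinct inputs have an overlap $q$ with $1-|q|\ge2/(n+1)$. By the distance law \cite{Amari74}, a layer changes $q$ to $(2/\pi)\sin^{-1}q$ on average. Hoeffding's inequality shows that, with probability tending to one, the error is below $\theta/10$ for all pairs of inputs in all layers. Then $1-|q|$ grows by a factor of at least $1.2$ per layer while $|q|\ge1/2$. Afterwards each layer maps $|q|$ to at most $2|q|/3+\theta/10$. Hence (A) holds after $O(K\log n)$ layers.

Higher-order threshold units give a second example. Let the components of $\phi(z)$ be $D^{-1/2}\prod_{i\in A}z_i$ for $D=n^{2K+2}$ independent uniform subsets $A$ of the units. Hoeffding's inequality again gives (A) with probability tending to one.

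\section{State concentration and transient length}

Following Ref.~\cite{AATM}, let $\overline S_1=E\,|f^{-1}(f\bm x)|$ for uniform $\bm x$, and let $c_1=\lim n^{-1}\ln\overline S_1$ when the limit exists. The variance of the in-degree in the state transition graph is $\overline S_1-1$. Two states with different values of $g$ have the same successor with probability $[1/2+O(\theta)]^n$. Assumption (B) gives $\rho\le2^{-2\varepsilon n}$, and $N\rho\ge1$. Therefore
\begin{equation}
\overline S_1-1=[1+o(1)]\,N\rho .
\label{eq:S}
\end{equation}

Let $\mu$ and $\lambda$ be the transient length and the period of the orbit of a uniform initial state. Probabilities refer to both $W$ and the initial states.

\begin{theorem}
For each $\varepsilon\in(0,1/2]$ there is a constant $K$ such that the following holds, as $n\to\infty$, for every sequence of networks satisfying (A) and (B).
\begin{enumerate}
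\item[(i)] The pair $(\mu,\lambda)/\sqrt{N/(\overline S_1-1)}$ converges in distribution to the law with density $e^{-(s+t)^2/2}$ on $s,t>0$.
\item[(ii)] For fixed $k$, the probability that $k$ independent uniform initial states reach the same attractor tends to $\prod_{i=1}^{k-1}2i/(2i+1)$.
\end{enumerate}
\end{theorem}

These are the limits for a random mapping \cite{Harris,DF}. In particular, if $c_1$ exists, then
\begin{equation}
\frac{\ln\mu}{n}\to\frac{\ln2-c_1}{2},\qquad \frac{\ln\lambda}{n}\to\frac{\ln2-c_1}{2}
\label{eq:exponent}
\end{equation}
in probability. Sections~\ref{sec:hier}--\ref{sec:end} contain the proof.

\section{Hierarchy of noisy networks}
\label{sec:hier}

The sequence $z(t)=g(\bm x(t))$ obeys $z(t+1)=g(\sgn W\phi(z(t)))$, and $z(0)$ has law $p$. It has the same period as $\bm x(t)$, and its transient differs by at most one step. From now on, a state is an element of $Z$.

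We set $a=n^{12}$, $L=2n^2$, and $R=a^C$, where $C\ge1/\varepsilon$ is a large integer. We then choose $K$ large in terms of $C$ and put $\eta=n^{-K/100}$. In the induction below, constants in $O(\cdot)$ are absolute, so that $a^{O(1)}\ll R$ and $R^{O(1)}\ll1/\eta$. The time scales of level $j$ are
\begin{equation}
u_j=R^j,\quad U_j=a^2u_j,\quad T_j=a^3u_j,\quad \tau_j=a^4u_j,\quad \ell_j=a^5u_j .
\end{equation}
Let $b_j=\rho\ell_j^2$, and let $J$ be the last level with $b_J\le n^{-K/10}$. Then $R^J\le2^{n/2}$, $J<n$, and $a^J\le2^{\varepsilon n/2}$.

A probability is \emph{negligible} if it is at most $e^{-n^3}$. Each negligible error below is $e^{-\Omega(n^4)}$ when it first appears and is multiplied by at most $2^{O(n)}$ per level, so it stays negligible. Since $b_j\ge2^{-n}$, we usually omit such errors.

With independent standard Gaussian matrices $G_j$, write
\begin{equation}
W=\sum_{j=1}^J\bigl(u_{j-1}^{-2}-u_j^{-2}\bigr)^{1/2}G_j+u_J^{-1}G_{J+1}.
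\end{equation}
Let $\bm h_j(z)$ be the result of applying the first $j$ terms to $\phi(z)$. The noisy network of level $j$ is the Markov kernel
\begin{equation}
Q_j:\quad z\mapsto g\bigl(\sgn[\bm h_j(z)+\bm\xi/u_j]\bigr),
\end{equation}
where $\bm\xi$ is a fresh standard Gaussian vector. Thus $Q_0(z,\cdot)=p$, and the average of $Q_{j+1}(z,\cdot)$ over $G_{j+1}$ is $Q_j(z,\cdot)$.

A matrix $G$ is \emph{tame} if all entries of all the vectors $G\phi(z)$ are at most $L$ in absolute value. The matrices $G_j$ are tame except with negligible probability. A state is \emph{undecided} at level $j$ if $|h_{j,i}(z)|\le3L/u_j$ for some $i$. At a decided state, $Q_j$ and $Q_{j+1}$ choose the same deterministic successor, up to negligible errors.

\begin{lemma}\label{lem:ind}
Suppose that a procedure reads $G\phi(z)$ at no more than $n^{K/10}$ distinct, adaptively chosen states, where $G$ is standard Gaussian. Up to a factor $1\pm\eta$ and a negligible error, each outcome event has the same probability as if the vectors read were independent standard Gaussian vectors.
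\end{lemma}

\begin{proof}
By (A), the Gram matrix of $d$ distinct patterns is within $d\theta$ of the identity in operator norm. For entries bounded by $L$, the logarithm of the ratio of the two Gaussian densities is therefore $O(nd^2L^2\theta)$. The choices made by the procedure contribute the same factor to both densities.
\end{proof}

A noisy network can be trapped near a short cycle, so we add rare restarts. For each $1\le l\le j$ we will choose a set $B_l\subset Z$ that depends on $G_1,\dots,G_l$. One step of the kernel $P_j$ is defined as follows. First take a step of $Q_j$. Then, for $l=1,\dots,j$ in turn, let clock $l$ ring with probability $1/T_l$. If it rings and the current state is in $B_l$, replace that state by a sample from $p$. Such a replacement is a \emph{restart}.

A path has a \emph{repeat} if it visits some state twice. Its \emph{trace} is the set of states visited before the first repeat. Three traces are \emph{connected} if one of them meets the other two.

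For $j\le l\le J$, an \emph{$l$-fork} consists of two $P_j$-paths from the same state, with independent clocks. Their noises share a component of variance $u_j^{-2}-u_l^{-2}$ until the paths first differ, and are independent afterwards. For $l=j$ the paths are independent. A fork has a common part and two branches, and it has a repeat if one state occupies two of its positions. Let $\Delta_j(z)$ be the sum over $l$ of the probability that an $l$-fork of length $\ell_j$ from $z$ has a repeat.

To count close votes we use
\begin{equation}
\omega_j(z)=\frac{u_j}{n}\sum_{i=1}^n\chi_{j,i}(z)\exp\bigl[-u_j^2h_{j,i}(z)^2/2\bigr]
\end{equation}
in two versions. In the plain version, $\chi_{j,i}=1$. In the pivotal version, $\chi_{j,i}(z)$ is the probability that flipping component $i$ of $\sgn[\bm h_j(z)+\bm\xi/u_j]$ changes the value of $g$. This probability does not depend on row $i$ of the weights. Hence both versions are martingales in $j$, with $0\le\omega_j\le u_j$.

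The initial value $\omega_0$ does not depend on $z$. It is $1$ in the plain version. It is at least $1/n$ in the pivotal version, because a subset of $X$ containing at most half of the points has at least as many boundary edges as points.

We will also construct a law $\pi_j$ on $Z$. A \emph{window} is a $P_j$-path of length $\ell_j$ started from $p$ or from $\pi_j$. Its \emph{core} is its first $\ell_j-\tau_j$ steps. Let $\Lambda_j$ be the sum of $p$, $\pi_j$, and the time-averaged laws of the two kinds of window. Put $\delta_j=(j+1)/n^2$.

\begin{proposition}
With probability $1-o(1)$, there are sets $B_j$ and laws $\pi_j$, determined by $G_1,\dots,G_j$, such that the following statements hold for all $j\le J$.
\begin{enumerate}
\item[(H1)] From any initial state, up to negligible errors, clock $j$ rings $n^4$ times within $\tau_j$ steps, and the state at the last of these rings has law $\pi_j$. For $j=0$ we use one step instead.
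\item[(H2)] From any initial state, except with negligible probability, every stretch of $m$ steps without a repeat, within the first $2^n$ steps, has at most $a(m/u_j+1)$ undecided states. Both versions of $\omega_j$ satisfy
$|\sum_t\omega_j(z(t))-m\omega_0|\le jm/n^3+au_j$ on the stretch.
\item[(H3)] $\sum_z\Lambda_j(z)\Delta_j(z)\le Rb_j$, and a window contains a restart with probability at most $R^{32}b_j$.
\item[(H4)] The traces of two independent windows meet with probability at most $(1+\delta_j)b_j$. If both start from $\pi_j$, the traces of their cores meet with probability at least $(1-\delta_j)b_j$.
\item[(H5)] The traces of three independent windows are connected with probability at most
$\kappa_j\equiv a^{j+1}2^{-\varepsilon n}b_j^{3/2}+ab_j^2$.
\end{enumerate}
\end{proposition}

At level $0$ the successive states are independent samples from $\pi_0=p$. Then (H1) and (H2) are immediate. Statements (H3)--(H5) follow from the union bound and the second Bonferroni inequality, because $\sum p^3\le2^{-\varepsilon n}\rho^{3/2}$ by (B).

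For the induction, fix $G_1,\dots,G_j$ for which the statements hold, with $j<J$. Write $G=G_{j+1}$ and mark the scales of level $j+1$ by a prime, so that $b'=R^2b_j$. Let $P'$ be the kernel that uses $Q_{j+1}$ but only the old clocks $1,\dots,j$. Define $\Delta'$ like $\Delta_{j+1}$, with $P'$ in place of $P_{j+1}$. ``Undecided'' refers to level $j$ unless we say otherwise. We show that the next level can be constructed with probability $1-O(n^{-2})$.

Two observations will be used repeatedly.

\emph{Exposure.} When we generate a few $P'$-paths, we need to read $G\phi(z)$ only at undecided states. If the values read are independent, each step from a previously unused state is a $P_j$-step. By (H2), a $P_j$-trace of length $O(\ell')$ has at most $O(a^6R)$ undecided states. Lemma~\ref{lem:ind} therefore applies. After averaging over $G$, each path is a $P_j$-path until it meets a state visited earlier, up to an overall factor $1\pm\eta$.

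\emph{Covering.} Consider a $P_j$-path from $p$ and a time interval of length at most $\ell_j-\tau_j$. By (H1), the interval lies in a window that starts at most $\tau_j$ steps earlier. The window is independent of what happened more than $\tau_j$ steps before the interval. The part of the trace in that interval lies in the trace of the window.

\section{Frequency of close votes}

\begin{lemma}\label{lem:load}
With probability $1-o(n^{-2})$, the following statements hold from every initial state, up to negligible probabilities.
\begin{enumerate}
\item[(a)] A stretch of $m=O(\ell')$ steps of $P'$ without a repeat has at most $a(m/u_j+1)$ undecided states.
\item[(b)] (H2) holds at level $j+1$ for every choice of $B_{j+1}$, including the empty set.
\item[(c)] Two independent $P'$-paths that coincide for $U'$ steps have a repeat.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the initial state and expose the path until its first repeat. Averaged over $G$, statement (a) then follows from (H2).

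When the values read are independent, $\omega_{j+1}(z(t))$ has conditional mean $\omega_j(z(t))$ and is at most $u'$. Since $L^2\ll R$, the conditional probability that $z(t)$ is undecided at level $j+1$ is $O(nL\omega_j(z(t))/u')$, in the plain version. Bernstein's inequality for martingales \cite{Freedman} and (H2) give, for $m\le T'$,
\begin{equation}
\Bigl|\sum_t\omega_{j+1}(z(t))-m\omega_0\Bigr|\le\frac{(j+1/2)m}{n^3}+O(n^7u').
\end{equation}
They also bound the number of states undecided at level $j+1$ by $O(n^3m/u'+n^4)$. All failure probabilities are negligible. By Markov's inequality and a union bound, these estimates hold for most $G$ simultaneously for all initial states and lengths.

Now cut a stretch of $P_{j+1}$ at the rings of the new clock and at the multiples of $T'$. This gives $O(m/T'+n^4)$ pieces of $P'$-paths. Adding their estimates proves (b).

For (c), let $\bm x$ and $\bm x'$ be independent outputs of the $n$ noisy votes at $z$. Let $\bm x''$ be $\bm x$ with component $i$ resampled. Comparison with a further independent output gives
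\[
\Prob\{g(\bm x)\ne g(\bm x'')\}\le2\Prob\{g(\bm x)\ne g(\bm x')\}.
\]
The Gaussian tail bound now shows that two paths at $z$ separate with probability at least a constant times $\omega_{j+1}(z)/(Lu')$, in the pivotal version, up to a negligible term. By (b), these probabilities add up to more than $n^4$ along $U'$ steps without a repeat. Staying together for that long is therefore negligible.
\end{proof}

\section{Merging probabilities}

For two independent paths from $p$ of length $\ell'+\tau'$, let $E^+$ be the event that their traces meet. Let $E^-\subset E^+$ be the event that the first visit of the second path to the trace of the first also occurs at times in $[\tau',\ell'-\tau']$ on both paths.

\begin{lemma}\label{lem:coarse}
Independent $P_j$-paths from $p$ of length $O(\ell')$ satisfy the following bounds.
\begin{enumerate}
\item[(a)] A path has a repeat with probability $O(b')$, and a restart or a repeat with probability $O(R^{31}b')$. Two traces meet with probability $O(b')$. Three are connected with probability $O(R^3\kappa_j+b'^2)$.
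\item[(b)] Attach an $l$-fork of length $\ell'$ to a path at time $t$, where $t=0$ or $t$ is uniform on an initial interval of length of order $\ell'$. The resulting tree has a repeat with probability $O(b')$.
\item[(c)] $\Prob E^+\le[1+\delta_j+O(1/a)]b'$ and $\Prob E^-\ge[1-\delta_j-O(1/a)]b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover each path by $O(R)$ overlapping intervals. The two times of a first repeat lie either in a common window, or in intervals more than $\tau_j$ apart. By (H3) and (H4), the two cases contribute $O(R\cdot Rb_j)$ and $O(R^2b_j)$. The bounds for restarts and for two traces follow in the same way. For three traces, consider the two meeting times on the trace that meets both others. If they lie in a common window we use (H5), which gives $O(R^3\kappa_j)$. Otherwise we apply (H4) twice, which gives $O(R^4b_j^2)$.

(b) Each of the two lines of the tree is a $P_j$-path, so repeats within a line are covered by (a). It remains to consider a meeting of the two branches.

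Suppose that one of the meeting times is more than $\ell_j/2$ after the split. That part of the branch is covered by $O(R)$ windows, each independent of the other line. This case has probability $O(R^2b_j)$.

Otherwise both times are within $\ell_j/2$ of the split. Divide the possible times of the split into $O(R)$ intervals of length $\ell_j/4$. The first interval contributes at most $E\Delta_j(z(t))$, which is $O(Rb_j)$ by covering and (H3). For each later interval, apply (H1) to the first line just before the interval. If the lines are still together, their continuation is a fork whose initial subprobability law is at most $\pi_j$. Each such interval contributes at most $Rb_j$.

(c) Each path is covered by $[1+O(1/a)]R$ windows, which gives the upper bound. For the lower bound, alternate the waiting time in (H1) with cores. This places $[1-O(1/a)]R$ independent cores in $[\tau',\ell'-\tau']$ on each path. By (H4), (H5), and the second Bonferroni inequality, the traces of some pair of cores meet with probability at least $[1-\delta_j-O(1/a)]b'$.

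This event implies $E^-$ unless one of the paths has a repeat, or a meeting involves a time outside $[\tau',\ell'-\tau']$. The second exception has probability $O(b'/a)$ by covering. The first, together with a meeting of cores, has probability $O(\eta b')$ by (a) and Eq.~\eqref{eq:hit} below, whose proof uses only (a).
\end{proof}

A \emph{run} is a sequence of at most $\tau_j$ states in which every state but the last is decided and is followed by its deterministic successor. A set is \emph{simple} if it is a union of at most $R^2$ runs.

Traces of length $O(\ell')$ are simple, except with negligible probability. To see this, cut the trace at undecided states, at restarts, and at multiples of $\tau_j$. The number of restarts has a geometric tail, because the law after a step with a restart is at most $2p$, and a further restart is then unlikely by Lemma~\ref{lem:coarse}(a). The same argument applies to the union of the traces of the cores above.

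A path that enters a run follows it to its last state unless it restarts. Moreover, the probability that a trace contains a given state is at most the cube root of the probability that three traces are connected. Extending the path by $\tau_j$ steps, we obtain for every simple set $A$
\begin{align}
\Prob\{\text{the path meets }A\}\le{}&\Prob\{\text{restart or repeat}\}\notag\\
&+R^2\Prob\{\text{three traces are connected}\}^{1/3}\le\eta\sqrt{b'} .
\label{eq:hit}
\end{align}
The last inequality uses Lemma~\ref{lem:coarse}(a), $a^J\le2^{\varepsilon n/2}$, and $b'\le n^{-K/10}$. It remains true if the two probabilities are multiplied by $n^2$.

\begin{lemma}\label{lem:fine}
With probability $1-O(n^{-2})$, the kernel $P'$ satisfies the bounds of Lemma~\ref{lem:coarse}(a) multiplied by $n^2$. It satisfies (b), summed over $l\ge j+1$, with the bound $O(n^3b')$. It satisfies (c) with an additional error $n^{-3}b'$. Consequently Eq.~\eqref{eq:hit} also holds for $P'$.
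\end{lemma}

\begin{proof}
Each event in (a) and (b) can be detected by exposing paths until they meet a state visited earlier. For three traces, expose first the one that meets the other two, at the cost of a factor $3$. For a fork, the two paths read the same value of $G\phi(z)$ while they are together. An $l$-fork of $P'$ therefore becomes an $l$-fork of $P_j$. So the averages over $G$ obey Lemma~\ref{lem:coarse}, and Markov's inequality gives the stated bounds.

Let $\beta(G)$ be the probability of $E^+$ or of $E^-$ under $P'$, and let $\bar\beta$ be its value under $P_j$. Exposure gives $E\beta=(1\pm\eta)\bar\beta$. The second moment $E\beta^2$ is the probability that the event occurs both for paths 1 and 2 and for paths 3 and 4.

The case in which traces 3 and 4 avoid traces 1 and 2 contributes at most $(1+\eta)\bar\beta^2$. In the remaining case, one of traces 3 and 4 meets trace 1 or 2, and the other one meets it. Expose the four complete traces in this order. They are simple, and each path is a $P_j$-path until it meets an earlier trace. By Eq.~\eqref{eq:hit}, the contribution is $O(b'(\eta\sqrt{b'})^2)$. Hence $\beta$ has variance $O(\eta b'^2)$, and Chebyshev's inequality completes the proof.
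\end{proof}

\section{Loss of memory}

Let $\Gamma$ be the kernel of $P'$ stopped after a geometric number of steps with mean $T'$, and let $t_i=2iU'$.

\begin{lemma}\label{lem:mix}
With probability $1-o(n^{-2})$, every state $z$ with
\begin{equation}
\sum_{i=0}^{n^2}E_z\Delta'(z(t_i))\le R^{-30}
\label{eq:good}
\end{equation}
satisfies $\|\Gamma(z,\cdot)-\pi_j\Gamma\|_{\rm TV}\le1/10$. Here $E_z$ refers to a $P'$-path from $z$.
\end{lemma}

The idea is to resample $G$ on a short middle part of the path. The middle part then becomes a $P_j$-path, which forgets its past by (H1). We must show that the resampling hardly changes the best guess about where the path started. An exponential weight, as in Stein's method for concentration \cite{Chatterjee}, makes the estimate strong enough for a union bound over $z$.

\begin{proof}
We freeze each vote with $|h_{j,i}|>3L/u_j$ at $\sgn h_{j,i}$, which changes $P'$ negligibly for tame $G$. Only \emph{sensitive} steps, those from undecided states $s$, now depend on $G$. For entries of size $O(L)$, their log-probabilities are $R^{O(1)}$-Lipschitz functions of $G\phi(s)$. Fix $z$, and put $H=R^2$ and $d=2a^5$.

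\emph{Step 1: A measure of memory.} Let $\nu(y)$ be the probability that the stopped path from $z$ ends at $y$ after at most $H$ sensitive steps. Define $\bar\nu$ in the same way for the initial law $\pi_j$. Let $m=\nu+\bar\nu$ and $\psi=\nu/m$, with $0/0=0$. Then
\begin{equation}
\Psi\equiv\sum_y(\nu-\bar\nu)\psi=\frac12\sum_y(\nu-\bar\nu)+\frac12\sum_y\frac{(\nu-\bar\nu)^2}{m}.
\label{eq:Psi}
\end{equation}
This is a Lipschitz function of $(\nu,\bar\nu)$ in the $\ell^1$ norm.

Let $V(s)$ be the probability that one of the first $2H$ sensitive steps starts at $s$, summed over the initial laws $\delta_z$ and $\pi_j$. Thus $\sum_sV(s)\le4H$. Run $R^8$ independent pilot paths from each of these laws, each for $2H$ sensitive steps. Let $\Pi$ be the set of states at which those steps start. Then $|\Pi|\le4R^{10}$ and, except with negligible probability,
\begin{equation}
V(s)\le R^{-7}\quad\text{for all }s\notin\Pi .
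\label{eq:pilot}
\end{equation}

Call the stopped path from $z$ \emph{irregular} if it makes more than $H$ sensitive steps, more than $d$ of them within $\tau_j$ consecutive steps, two from the same state, or one from $\Pi$ at a time $\ge U'$.

For a state $w$, let $c(w)$ be the probability that two independent paths from $w$ make a sensitive step from a common state, both at times in $[U',2U']$ and among their first $H$ sensitive steps. Let $i$ be uniform on $\{0,\dots,n^2-1\}$, and define
\begin{align}
\mathcal E={}&\Prob\{\text{irregular}\}\notag\\
&+R^6E_z\bigl[c(z(t_i));\ \text{at most $H$ sensitive steps before }t_i\bigr].
\end{align}
Both $\mathcal E$ and $\Phi=\Psi-\mathcal E$ are functions of $(G,\Pi)$, and $\Phi\le1$.

Suppose that Lemma~\ref{lem:load} holds and that $z$ satisfies Eq.~\eqref{eq:good}. By Lemma~\ref{lem:load}(c), we have $c(w)\le\Delta'(w)$, and a path from $z$ visits a given state during $[U',\ell']$ with probability at most $\Delta'(z)^{1/2}\le R^{-15}$. Together with Lemma~\ref{lem:load}(a), this gives $\mathcal E=o(1)$ for every $\Pi$. In particular, $\nu$ has mass $1-o(1)$.

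If also $\Phi\le o(1)$, then Eq.~\eqref{eq:Psi} and the Cauchy--Schwarz inequality give $\|\nu-\bar\nu\|_1=o(1)$, which implies the claim for $z$. It therefore suffices to prove
\begin{equation}
\Prob\{\Phi>o(1)\}\le2\sqrt n\,e^{-n^{3/2}},
\label{eq:tail}
\end{equation}
uniformly in $z$. For this part we assume neither Lemma~\ref{lem:load} nor Eq.~\eqref{eq:good}.

\emph{Step 2: Resampling.} Condition on a tame $G$ and on pilots that satisfy Eq.~\eqref{eq:pilot}. Draw the stopped path from $z$ and the index $i$. Let $y$ be the endpoint. The \emph{middle} of the path starts at time $t_i+U'$ and lasts for the waiting time in (H1). With probability $1-o(1)$ it lasts at most $\tau_j$ steps and the path is not stopped before $t_{n^2}$.

Let $M$ be the set of states from which the middle makes sensitive steps. For a regular path, $|M|\le d$, and neither the pilots nor the rest of the path make a step from $M$.

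Obtain $G^*$ from $G$ by independently resampling its restriction to the span of $\phi(M)$. Except with negligible probability, the new values on $M$ are bounded by $L$. By (A), all values outside $M$ then change by at most $\theta R^{O(1)}$. Consequently, a collection of paths with $R^{O(1)}$ sensitive steps, none of them from $M$, changes its probability by a factor $1+O(\eta)$.

The quantities in $\Phi$ involve only the first $2H$ sensitive steps of paths from $z$ or $\pi_j$. By Eq.~\eqref{eq:pilot}, such a path uses $M$ with probability at most $dR^{-7}$. For a regular path we conclude that
\begin{equation}
|\Phi(G^*,\Pi)-\Phi(G,\Pi)|=O\bigl(R^6(dR^{-7}+\eta)\bigr)=o(n^{-2}).
\label{eq:stable}
\end{equation}

\emph{Step 3: The middle has little influence on $\psi(y)$.} A star marks quantities computed with $G^*$. We claim that, outside an event of conditional probability $\mathcal E+o(1)$, the path is regular and
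\begin{equation}
\psi^*(y)=\psi(y)+o(1).
\label{eq:psi}
\end{equation}

Let $w=z(t_i)$. The endpoint has entropy at most $n\ln2$. By the chain rule, the mutual information between $y$ and the block $[t_i,t_{i+1}]$, given the earlier path, is at most $1/n$ on average over $i$. By Pinsker's inequality, we may therefore calculate probabilities as if $y$ and $(M,G^*)$ were independent given the earlier path, at a cost of $o(1)$.

The definition of $\mathcal E$ lets us assume that the path is regular and that $c(w)\le R^{-6}$. The latter bound means that each given state belongs to $M$ with conditional probability at most $R^{-3}$, where we count only blocks with at most $H$ sensitive steps. Each of the following bounds then fails with probability $o(1)$:
\begin{align}
\sum_sV(s)\Gamma(s,y)&\le nH\,m(y),\label{eq:l1}\\
\sum_{s\in M}V(s)\Gamma(s,y)&\le nR^{-3}\sum_sV(s)\Gamma(s,y),\label{eq:l2}\\
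\sum_{s\in M}\bigl[\Gamma(s,y)+\Gamma^*(s,y)\bigr]&\le nd\,\Gamma(w,y),\label{eq:l3}\\
\Gamma(w,y)&\le n\,\Gamma(s,y)\quad\text{for all }s\in M.\label{eq:l4}
\end{align}
For Eq.~\eqref{eq:l1}, the left side has total mass at most $4H$ in $y$, and the endpoint of a regular path has law at most $m$. Equation~\eqref{eq:l2} is Markov's inequality for $M$ given $y$. Equation~\eqref{eq:l3} is Markov's inequality for $y$ given $(M,G^*)$, since the left side has mass at most $2d$ and $y$ has law $\Gamma(w,\cdot)$.

For Eq.~\eqref{eq:l4}, note that $\Gamma(z(t),y)$ is the conditional probability of the endpoint $y$, as long as the path has not stopped. The reciprocal of the conditional probability of the true endpoint is a nonnegative supermartingale when that endpoint is included in the filtration. The maximal inequality bounds the failure probability by $1/n$.

Decompose the paths counted in $m(y)$ or $m^*(y)$ at their first step from $M$. Under either matrix, the mass that makes this first step from $s$ is at most $2V(s)$. By Eqs.~\eqref{eq:l1}--\eqref{eq:l4}, the paths that use $M$ contribute at most
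\[
2n^2d\sum_{s\in M}V(s)\Gamma(s,y)\le2n^4dHR^{-3}m(y)=o(m(y)).
\]
All other paths change their probabilities by a factor $1+O(\eta)$. This proves Eq.~\eqref{eq:psi}.

\emph{Step 4: Exchange.} Equations~\eqref{eq:stable} and \eqref{eq:psi} give
\begin{align}
E\Bigl[e^{n^2\Phi}\sum_y\nu\psi\Bigr]\le{}&[1+o(1)]\,E\bigl[e^{n^2\Phi(G^*,\Pi)}\psi^*(y);\ \mathcal N\bigr]\notag\\
&+E\bigl[e^{n^2\Phi}(\mathcal E+o(1))\bigr]+o(1).
\label{eq:exchange}
\end{align}
Here $\mathcal N$ is the event that all conditions imposed in Step 2 hold. The last term accounts for the negligible exceptions, multiplied by $e^{n^2}$.

Write the first expectation on the right as a sum over the pilots and over the three parts of the path, including the clock data. In each term the set $M$ is fixed. The probabilities of the pilots and of the parts before and after the middle may be evaluated at $G^*$, at the cost of a factor $1+O(\eta)$.

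The probability of the middle depends only on the values of $G$ on $M$, and these are independent of $G^*$. Its sensitive steps start at distinct states. By the density estimate in Lemma~\ref{lem:ind}, its average over bounded values is at most $1+\eta$ times its probability under $P_j$ with frozen votes. Finally, $G^*$ is a standard Gaussian matrix for every $M$.

We may now drop the restrictions on the middle and sum over it. By (H1), it ends with law $\pi_j$. The remaining part has geometric length and at most $H$ sensitive steps, so its endpoint has law $\bar\nu^*$. The expectation is thus at most $E[e^{n^2\Phi}(\sum_y\bar\nu\psi+o(1))]$.

Substituting this in Eq.~\eqref{eq:exchange}, we obtain
\[
E\bigl[(\Phi-\delta)e^{n^2(\Phi-\delta)}\bigr]\le1
\]
for a deterministic $\delta=o(1)$. Since $xe^{n^2x}\ge-1$, Markov's inequality at $\Phi-\delta=n^{-1/2}$ gives Eq.~\eqref{eq:tail}. A union bound over at most $2^n$ states proves the lemma.
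\end{proof}

\section{Closing of the orbit}
\label{sec:end}

We first complete the induction. Suppose that $G$ is tame and that Lemmas~\ref{lem:load}, \ref{lem:fine}, and \ref{lem:mix} hold. Define
\begin{equation}
B_{j+1}=\bigl\{z:\|\Gamma(z,\cdot)-\pi_j\Gamma\|_{\rm TV}>1/10\bigr\}.
\end{equation}
Let $\Omega$ be the time-averaged law of a $P'$-path from $p$ over $3\ell'$ steps. Every state in $B_{j+1}$ violates Eq.~\eqref{eq:good}. Lemma~\ref{lem:fine}, applied over $4\ell'$ steps, therefore gives
\begin{equation}
\Omega(B_{j+1})=O(n^5R^{30}b').
\label{eq:B}
\end{equation}

\emph{Statement (H1).} By Eq.~\eqref{eq:B}, a $P'$-path from $p$ is outside $B_{j+1}$ at a uniform time $t\le U'$ with probability $1-o(1)$. Since $U'=o(T')$ and the geometric law has no memory, $p\Gamma$ is within $1/9$ of $\pi_j\Gamma$. At each ring of the new clock, the chain either lies outside $B_{j+1}$ or restarts from $p$. In both cases its law at the next ring, before replacement, is within $1/9$ of $\pi_j\Gamma$. Total variation distances therefore contract by a factor of at least four per ring. We define $\pi_{j+1}$ as the law at ring $n^4$ for the initial law $p$.

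\emph{Statement (H2)} is Lemma~\ref{lem:load}(b).

\emph{Statement (H3).} A window of level $j+1$ can be realized within the first $\ell'+\tau'$ steps of a $P_{j+1}$-path from $p$. Over $2\ell'$ steps, this path consists of initial parts of at most $a^3$ independent $P'$-paths from $p$, except with negligible probability. Hence $\Lambda_{j+1}\le a^{O(1)}(p+\Omega)$.

A repeat in a fork of $P_{j+1}$ is a repeat in the corresponding fork of $P'$, a repeat in a piece that follows a new restart, or a meeting of such a piece with another piece or line. Lemma~\ref{lem:fine} bounds the total by $a^{O(1)}b'\le Rb'$.

Couple the $P_{j+1}$-path with a $P'$-path until the first new restart. Call any restart or repeat during $2\ell'$ steps an \emph{accident}. By Lemma~\ref{lem:fine} and Eq.~\eqref{eq:B}, an accident has probability
\begin{equation}
O(n^2R^{31}b')+O\bigl(a^2\Omega(B_{j+1})\bigr)\le R^{32}b' .
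\end{equation}
This proves the second part of (H3).

\emph{Statements (H4) and (H5).} Without an accident, a new window lies in the trace of the coupled $P'$-path of length $\ell'+\tau'$. The core of a window from $\pi_{j+1}$ then contains the times $[\tau',\ell'-\tau']$.

With or without an accident, the trace of a new window is simple, by Lemma~\ref{lem:load}(a) and the geometric tail of the number of restarts. By Eq.~\eqref{eq:hit}, a new window meets a given simple set with probability at most $2\eta\sqrt{b'}$. Condition on a path that has an accident, and expose the other paths in turn. Accidents then change the probability that two traces meet by $O(R^{32}\eta b'^{3/2})$. They add $O(R^{32}\eta^2b'^2)$ to the probability that three are connected.

Lemma~\ref{lem:fine}, applied to $E^+$ and $E^-$, now gives (H4) with $\delta_{j+1}=\delta_j+n^{-2}$. For three traces it gives $O(n^2)(R^3\kappa_j+b'^2)\le\kappa_{j+1}$. Each level fails with probability $O(n^{-2})$, and there are fewer than $n$ levels. The Proposition follows.

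\begin{proof}[Proof of the Theorem]
Condition on $G_1,\dots,G_J$ satisfying the Proposition. Put $b=b_J$, so that $R^{-2}n^{-K/10}<b\le n^{-K/10}$. Fix a large constant $A$, and consider times up to $A/\sqrt\rho=A\ell_J/\sqrt b$.

A $P_J$-path from $p$ restarts during this time with probability $O(AR^{32}\sqrt b)=o(1)$, by covering and (H3). By (H2), its trace has $O(Aa^6/\sqrt b)$ undecided states, which is much less than $n^{K/10}$. Apply Lemma~\ref{lem:ind} to $G_{J+1}$. It shows that the true orbit, up to its first repeat, has the law of this $P_J$-path within $o(1)$ in total variation. The same holds for $k$ orbits exposed in turn, each until it meets a state visited earlier.

Along the $P_J$-path, alternate the waiting time in (H1) with cores. We obtain $O(A/\sqrt b)$ independent cores started from $\pi_J$. They fill a fraction $1-o(1)$ of the time. For each pair of cores, consider the indicator that their traces meet. Its mean is $[1+o(1)]b$ by (H4), and it is independent of the family of indicators that involve neither core.

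We use the Chen--Stein bound in the following form \cite{AGG}. Suppose that each indicator $I_\alpha$ is independent of all those outside a neighborhood of $\alpha$. Then the family is within
\[
4\sum_{\alpha\sim\beta}EI_\alpha\,EI_\beta+4\sum_{\alpha\sim\beta,\ \alpha\ne\beta}E[I_\alpha I_\beta]
\]
in total variation of independent Poisson variables with the same means, where $\alpha\sim\beta$ denotes neighbors, including $\beta=\alpha$. Here the bound is $O(A^3b^{-3/2}(b^2+\kappa_J))=o(1)$. With time measured in units of $\rho^{-1/2}$, the meetings of cores therefore converge to a Poisson process of unit intensity on $\{(s,t):0<s<t<A\}$.

It remains to check that the first repeat is among these meetings. Each core and the following waiting time lie in one window.\begin{itemize}
\item Nonadjacent windows are independent. By the two bounds in (H4), the probability that their traces meet while those of their cores do not is $o(b)$. The sum over all pairs is $o(1)$.
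\item A first repeat within two adjacent windows, or one that involves the initial waiting time, has total probability $O(AR\sqrt b)=o(1)$, by covering, (H3), and (H4).
\end{itemize}
Letting $A\to\infty$, we find that $\sqrt\rho\,(\mu,\mu+\lambda)$ converges to the Poisson point with the smallest $t$. This point has density $e^{-t^2/2}$ on $0<s<t$. Together with Eq.~\eqref{eq:S}, this proves (i).

For (ii), apply the same argument to the cores of $k$ independent paths, and lay the exposed parts of the orbits end to end. In the limit, they end at times $s_1<\dots<s_k$ such that the $s_i^2/2$ are the arrival times of a unit Poisson process. The earlier position met at time $s_i$ is uniform on $[0,s_i]$, independently for different $i$. All orbits reach the same attractor exactly when each orbit after the first meets an earlier orbit. This has probability $E\prod_{i=1}^{k-1}(s_i/s_{i+1})$. The ratios $(s_i/s_{i+1})^2$ are independent Beta$(i,1)$ variables, so the probability equals $\prod_{i=1}^{k-1}2i/(2i+1)$.
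\end{proof}

\section{Discussion and conclusions}

We determined the limit laws of the transient length and of the period, and the limiting moments of the basin weights, for majority vote networks that satisfy (A) and (B). For these networks, Eq.~\eqref{eq:exponent} confirms the proposal of Ref.~\cite{AATM} that state concentration measures quickness. A one-step statistic of the state transition graph fixes the exponentially long transient, including the constant factor in its scale. State concentration lowers the exponent from $(\ln2)/2$ to $(\ln2-c_1)/2$, which is still at least $\varepsilon\ln2$.

The result also bears on the comparison of Boolean and majority vote units. A network with polynomially many weights realizes a vanishing fraction of all mappings on $2^n$ states. Nevertheless, when $g$ is the identity, the layered networks considered here have the same limit laws as densely connected Boolean networks. They also share the sensitivity of those networks, because (A) makes the successors of two neighboring states nearly independent.

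Some restriction like (B) is needed, since a dominant state changes the limit law even for independent transitions \cite{CP}. We have not tried to minimize $K$, and the required polynomial width is large. The dense majority vote network without a hidden part violates (A), because neighboring states have overlap $1-2/n$. Its predicted transient length, of about $e^{0.23n}$ \cite{BP,TH}, is not proved here.

\begin{thebibliography}{99}
\bibitem{Kauffman} S. A. Kauffman, J. Theor. Biol. \textbf{22}, 437 (1969).
\bibitem{Amari74} S. Amari, Kybernetik \textbf{14}, 201 (1974).
\bibitem{Harris} B. Harris, Ann. Math. Statist. \textbf{31}, 1045 (1960).
\bibitem{DF} B. Derrida and H. Flyvbjerg, J. Physique \textbf{48}, 971 (1987).
\bibitem{AATM} S. Amari, H. Ando, T. Toyoizumi, and N. Masuda, Phys. Rev. E \textbf{87}, 022814 (2013); arXiv:1202.6526.
\bibitem{BP} U. Bastolla and G. Parisi, J. Phys. A \textbf{30}, 5613 (1997); arXiv:cond-mat/9708215.
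\bibitem{TH} T. Toyoizumi and H. Huang, Phys. Rev. E \textbf{91}, 032802 (2015); arXiv:1502.01091.
\bibitem{BrP} R. P. Brent and J. M. Pollard, Math. Comp. \textbf{36}, 627 (1981).
\bibitem{CP} M. Camarri and J. Pitman, Electron. J. Probab. \textbf{5}, paper 2 (2000).
\bibitem{MGB} S. P. Muscinelli, W. Gerstner, and J. Brea, Neural Comput. \textbf{29}, 458 (2017).
\bibitem{KKMN} A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale, arXiv:2605.24611 (2026).
\bibitem{BM} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{Nisan} N. Nisan, Combinatorica \textbf{12}, 449 (1992).
\bibitem{CJWW} L. Chen, C. Jin, R. R. Williams, and H. Wu, Truly low-space element distinctness and subset sum via pseudorandom hash functions, in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms} (2022).
\bibitem{LZ} X. Lyu and W. Zhu, Time-space tradeoffs for element distinctness and set intersection via pseudorandomness, in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms} (2023).
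\bibitem{Freedman} D. A. Freedman, Ann. Probab. \textbf{3}, 100 (1975).
\bibitem{Chatterjee} S. Chatterjee, Probab. Theory Relat. Fields \textbf{138}, 305 (2007).
\bibitem{AGG} R. Arratia, L. Goldstein, and L. Gordon, Ann. Probab. \textbf{17}, 9 (1989).
\end{thebibliography}

\end{document}
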